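# Infimizers of strictly convex quadratic integrals with bounded perturbation: a sharp double-logarithmic law

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of $\int (f+p)(\nabla u)\,dx$ over scalar functions with prescribed boundary values, where $f$ is a strictly convex quadratic function on $\mathbb R^n$ and $p$ is merely Borel measurable and bounded. Every global infimizer is shown to have, in the interior, a doubly exponentially integrable gradient and the modulus of continuity $r\log\log(1/r)$. For $n\ge4$ both conclusions are optimal, even if $f+p$ is convex. More generally, let $|p(\xi)|$ be at most a constant times $\omega(\|\xi\|)^2$, where $\omega$ is positive, nonincreasing and 1-Lipschitz. Then the modulus is $r\,\Phi(\log\log(1/r))$, where $\Phi'=\omega(\Phi)$, and this is optimal for every such $\omega$ when $n\ge4$. In these dimensions, therefore, no rate of decay of $p$ at infinity guarantees Lipschitz continuity.

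**Keywords** Quadratic function · Bounded perturbation · Global infimizer · Rough support property · Gradient estimate · Non-Lipschitz minimizer

**AMS Subject Classification** 49N60 · 49J45 · 35B65 · 52A41

## 1 Introduction

Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be bounded and open. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for open balls, $|E|$ for the measure of a set $E$, and $(g)_E$ for the mean of $g$ over $E$. Let

$$f(\xi):=\xi^TA\xi+b^T\xi, \tag{1.1}$$

where $A$ is symmetric and positive definite, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ and $\kappa:=\lambda_{\max}/\lambda_{\min}$. Given a scalar function $u_0\in W^{1,2}(\Omega)$, put $D:=u_0+W^{1,2}_0(\Omega)$. The problem

$$(P)\qquad\text{minimize }\int_\Omega f(\nabla u)\,dx\quad\text{subject to }u\in D$$

has a unique solution $u^*$, which is smooth in $\Omega$. Our subject is

$$(\tilde P)\qquad\text{minimize }\tilde I(u):=\int_\Omega \tilde f(\nabla u)\,dx\quad\text{subject to }u\in D,$$

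where $\tilde f:=f+p$ and $p:\mathbb R^n\to\mathbb R$ is a Borel function with

$$\sup_\xi|p(\xi)|\le s<+\infty. \tag{1.2}$$

Minimizers need not exist. Following Phu and Pho (2010), we therefore call $u\in D$ a *global infimizer* if $\tilde I(v_j)\to\inf_D\tilde I$ for some sequence $v_j\in D$ converging to $u$ in $L^2(\Omega)$. Global minimizers are global infimizers.

Where does the question come from? Phu and Pho (2010) proved that every global infimizer of $\tilde f$ on a convex subset of $\mathbb R^n$ lies within $\gamma^*/2$ of the minimizer of $f$, where

$$\gamma^*:=2\sqrt{2s/\lambda_{\min}}. \tag{1.3}$$

The dimension does not enter, and their argument carries over to $(\tilde P)$: the root mean square of $\|\nabla u-\nabla u^*\|$ is at most $\gamma^*/2$. This says nothing about the largest gradients. Yet if $\tilde f$ is a true energy density and $f$ its quadratic substitute, the largest gradients are often what the model is meant to predict. Can a bounded perturbation make them infinite, and how fast can they grow?

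What is known? Minimizers are locally Lipschitz when the *second derivatives* of $\tilde f$ converge at infinity to those of $f$ (Chipot and Evans 1986). Other Lipschitz estimates assume uniform convexity at infinity (Fonseca et al. 2002) or a bounded ellipticity ratio (Marino and Mosconi 2023). None of these follows from (1.2).

When only the *values* of $\tilde f$ are close to those of $f$, the available results concern higher integrability and BMO; see Dolzmann and Kristensen (2005), Scheven and Schmidt (2010), Dolzmann et al. (2013) and Strong (2026). Under (1.2), the BMO estimate gives exponential integrability of $\nabla u$ and the modulus $r\log(1/r)$. The last two papers contain non-Lipschitz minimizers, but these are vector-valued. Scalar singular minimizers are known for other classes of integrands (Giaquinta 1987; Mooney 2020; De Filippis 2026).

We show that the correct modulus in the scalar case is neither $r$ nor $r\log(1/r)$. To include perturbations that decay at infinity, we assume from now on that

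$$|p(\xi)|\le\lambda_{\min}\,\omega(\|\xi\|)^2,\qquad \omega:[0,\infty[\,\to\,]0,\infty[\ \text{ nonincreasing and 1-Lipschitz}, \tag{1.4}$$

and define $\Phi$ by

$$\int_0^{\Phi(\tau)}\frac{dt}{\omega(t)}=\tau\qquad(\tau\ge0). \tag{1.5}$$

The function $\Phi$ is increasing, concave and unbounded, so $\Phi(C\tau)\le C\Phi(\tau)$ for $C\ge1$. Condition (1.2) is the case $\omega\equiv\gamma^*/\sqrt8$, where $\Phi(\tau)=\gamma^*\tau/\sqrt8$. For $\omega(t)=e^{-t}$ one gets $\Phi(\tau)=\log(1+\tau)$.

Section 2 derives an Euler–Lagrange equation for infimizers from a local form of the rough support property of Phu and Pho.

In Section 3, Proposition 3.3 shows in every dimension that, on interior balls, $\|\nabla u\|$ exceeds $C(M+\Phi(\tau))$ on a fraction at most $\exp(-e^\tau)$ of the ball. Here $M$ is the root mean square of $\|\nabla u\|$ on the doubled ball. Moreover, $u$ has the modulus

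$$Cr\big(M+\Phi(\log\log(1/r))\big).$$

Under (1.2) this is $Cr(M+\gamma^*\log\log(1/r))$.

In Section 4, Proposition 4.3 shows that both estimates are attained up to constant factors, for every $n\ge4$, every $f$ and every $\omega$, by a minimizer of a convex $\tilde f$. Proposition 4.4 concludes that for $n\ge4$ no decay rate of $p$ restores Lipschitz continuity. We do not decide optimality for $n=2,3$.

The upper bound uses Campanato's comparison method and the truncation and iteration of De Giorgi (1957). The new step is an integration over the length of the difference quotient, which replaces the missing ellipticity. The example is singular along a subspace, as is that of Giaquinta (1987), and it is verified by the classical devices of calibration and taking maxima of subsolutions.

## 2 Rough support property and Euler–Lagrange equation

Let $G$ be the largest convex function below $\tilde f$. The first statement is a local version of Proposition 4.1 of Phu and Pho (2010).

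**Proposition 2.1** *Let $0<\varepsilon\le1/2$ and $\sigma\in\partial G(\xi)$. Then*

$$\|\sigma-2A\xi-b\|\le(\lambda_{\max}+5\lambda_{\min})\,\omega(\varepsilon\|\xi\|).$$

*Proof* Put $\varrho:=\omega(\varepsilon\|\xi\|)$. For every $\xi'$ we have $\omega(\|\xi'\|)\le\omega(\varepsilon\|\xi'\|)\le\varrho+\frac12\|\xi'-\xi\|$. Hence

$$\tilde f(\xi')\ge f(\xi)+(2A\xi+b)^T(\xi'-\xi)-2\lambda_{\min}\varrho^2 .$$

The right side is affine in $\xi'$, so $G(\xi)\ge f(\xi)-2\lambda_{\min}\varrho^2$. For a unit vector $e$ it follows that

$$\varrho\,\sigma^Te\le\tilde f(\xi+\varrho e)-G(\xi)\le\varrho\,(2A\xi+b)^Te+\big(\lambda_{\max}+\tfrac94\lambda_{\min}+2\lambda_{\min}\big)\varrho^2. \qquad\square$$

We use the relaxation theorem (Dacorogna 2008, Theorem 9.1) in the following form. For a Borel integrand $\tilde f$ satisfying (1.1) and (1.4), and any $u\in D$, there are $v_j\in D$ with $v_j\to u$ in $L^2(\Omega)$ and $\tilde I(v_j)\to\int_\Omega G(\nabla u)\,dx$.

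**Proposition 2.2** *Problem $(\tilde P)$ has global infimizers. For each of them there is $\sigma\in L^2(\Omega;\mathbb R^n)$ with*

$$\operatorname{div}\sigma=0,\qquad\sigma\in\partial G(\nabla u)\ \text{ a.e.} \tag{2.1}$$

*Any two global infimizers satisfy $\|\nabla u-\nabla\bar u\|\le(\kappa+5)\,\omega(0)$ a.e.*

*Proof* The functional $\int G(\nabla u)\,dx$ is coercive and weakly lower semicontinuous on $D$. By the relaxation theorem, its minimizers are exactly the global infimizers of $(\tilde P)$.

The convex functional $z\mapsto\int G(z)\,dx$ is continuous on $L^2(\Omega;\mathbb R^n)$, and its subgradients at $z$ are the $L^2$ selections of $\partial G(z)$ (Ekeland and Temam 1976). At a minimum point over $\nabla u+\nabla W_0^{1,2}(\Omega)$, one of them is orthogonal to $\nabla W^{1,2}_0(\Omega)$. This is (2.1).

If $\bar u$ is another infimizer, the nonnegative function $G(\nabla\bar u)-G(\nabla u)-\sigma^T(\nabla\bar u-\nabla u)$ has integral zero. Thus $\sigma\in\partial G(\nabla\bar u)$ a.e., and Proposition 2.1 gives the last claim. $\square$

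So the bounded diameter of the set of infimizers survives pointwise. We shall see that their bounded distance from the unperturbed minimizer does not.

## 3 Gradient of global infimizers

Let $u$ be a global infimizer. In the first two propositions we assume

$$\lambda_{\min}=1,\quad b=0,\quad B(0,2)\subset\Omega,\quad(\|\nabla u\|^2)_{B(0,2)}\le1=\omega(0). \tag{3.1}$$

For a small $\varepsilon>0$, put $\gamma(t):=(\kappa+5)\,\omega(\varepsilon t)$. This function is nonincreasing and has Lipschitz constant $(\kappa+5)\varepsilon$, which we take to be at most $1$. Constants depend only on $n$ and $\kappa$, and not on $\varepsilon$ until $\varepsilon$ is fixed. By Section 2,

$$\sigma=2A\nabla u+F,\qquad\operatorname{div}\sigma=0,\qquad\|F\|\le\gamma(\|\nabla u\|)\le C. \tag{3.2}$$

Recall the Calderón–Zygmund estimate (Giaquinta and Martinazzi 2012): on a ball, the solution of $\operatorname{div}(2A\nabla u_1+F)=0$ with zero boundary values satisfies $\|\nabla u_1\|_{L^{2n}}\le C\|F\|_{L^{2n}}$. Together with interior estimates for $u-u_1$, it shows that the $L^{2n}$ norm of $\nabla u$ and the oscillation of $u$ on $B(0,7/4)$ are at most $C$. We take $u$ continuous.

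Fix a unit vector $e$ and put

$$w:=e^T\nabla u,\qquad v_h(x):=\frac{u(x+he)-u(x)}h .$$

**Proposition 3.1** *Assume (3.1). There are $\alpha\in\,]0,1[$, $C_1$ and $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, $x\in B(0,3/2)$, $0<h\le1/4$ and $t\ge0$,*

$$v_h(x)\le\max\big\{t,\ (w)_{B(x,h)}+C_1\gamma(t)+C_1h^\alpha\big\}.$$

*Proof* For $r\le1/4$, let $\xi_r:=(\nabla u)_{B(x,r)}$ and $E(r):=(\|\nabla u-\xi_r\|^{2n})_{B(x,r)}^{1/(2n)}$. By (3.2), the corresponding mean of $\|F\|$ is at most $\gamma(\|\xi_r\|)+C\varepsilon E(r)$.

Split $u=u_1+u_2$ in $B(x,r)$, with $u_1$ as above. Then $\operatorname{div}(A\nabla u_2)=0$, and the interior estimate for the second derivatives of $u_2$ gives, for $\vartheta\le1/2$,

$$E(\vartheta r)\le C\vartheta E(r)+C\vartheta^{-1}\big(\gamma(\|\xi_r\|)+\varepsilon E(r)\big).$$

Fix $\vartheta<1/2$ with $C\vartheta\le1/4$, and put $C_0:=C\vartheta^{-1}$. Since $\|\xi_{\vartheta r}-\xi_r\|\le CE(r)$, we have $\gamma(\|\xi_{\vartheta r}\|)\ge\gamma(\|\xi_r\|)-C\varepsilon E(r)$. For small $\varepsilon$, the function $E'(r):=E(r)-2C_0\gamma(\|\xi_r\|)$ therefore satisfies $E'(\vartheta r)\le\frac12E'(r)$. It is at most $C$ on $[\vartheta/4,1/4]$. With $\vartheta^\alpha=1/2$ we obtain

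$$E(h)\le2C_0\gamma(\|\xi_h\|)+Ch^\alpha. \tag{3.3}$$

Morrey's inequality gives $|v_h(x)-e^T\xi_h|\le CE(h)$. If $v_h(x)>t$, then $\|\xi_h\|\ge t-CE(h)$, so $\gamma(\|\xi_h\|)\le\gamma(t)+C\varepsilon E(h)$. For small $\varepsilon$, (3.3) now yields $E(h)\le C\gamma(t)+Ch^\alpha$, and the claim follows. $\square$

The next estimate is the main step. If difference quotients of length $H$ are already below a level, then the excess of the derivative over a slightly higher level gains a factor $H$.

**Proposition 3.2** *Assume (3.1). Let $0\le t\le t'$, $1\le\rho'<\rho\le3/2$ and $0<H\le(\rho-\rho')/2$. If $v_H\le t'$ on $B(0,\rho')$, then*

$$\gamma(t)\int_{B(0,\rho')}\big(w-t'-3\gamma(t)\big)_+dx\le\frac{CH}{(\rho-\rho')^2}\int_{B(0,\rho)}(w-t)_+dx .$$

*Proof* Write $\gamma:=\gamma(t)$ and $\Delta_hg(x):=g(x+he)-g(x)$. Since $\partial G$ is monotone,

$$S_h:=(\Delta_h\sigma)^T\Delta_h\nabla u\ge0 .$$

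Let $d:=\|\Delta_h\nabla u(x)\|$. By (3.2), $S_h\ge2d^2-Cd$, whence

$$\|\Delta_h\sigma\|\le C\big(1+\sqrt{S_h}\big). \tag{3.4}$$

If $w(x)\ge t$, then $\|F(x)\|\le\gamma$ and $\|F(x+he)\|\le\gamma+d$. In that case

$$S_h(x)\ge d^2-2\gamma d\ge\gamma(d-3\gamma)\ge\gamma\big(w(x)-3\gamma-w(x+he)\big). \tag{3.5}$$

Take a cutoff function $\chi$ that equals $1$ on $B(0,\rho')$, is supported in $B(0,(\rho+\rho')/2)$, and has $\|\nabla\chi\|\le C/(\rho-\rho')$. For $h\le H$, test $\operatorname{div}\Delta_h\sigma=0$ with $\chi^2h(v_h-t)_+$. This gives

$$\int_{\{v_h>t\}}\chi^2S_h\,dx\le2\int\chi\|\nabla\chi\|\,h(v_h-t)_+\|\Delta_h\sigma\|\,dx .$$

Apply (3.4), Young's inequality, and the bound $h(v_h-t)_+\le|\Delta_hu|\le C$. Since $v_h$ is the mean of $w$ along a segment, Jensen's inequality then yields

$$\int_{B(0,\rho')\cap\{v_h>t\}}S_h\,dx\le\frac{Ch}{(\rho-\rho')^2}\int_{B(0,\rho)}(w-t)_+dx. \tag{3.6}$$

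For almost every $x$, the function $h\mapsto v_h(x)$ is locally absolutely continuous, tends to $w(x)$ as $h\to0$, and satisfies

$$-h\,\partial_hv_h(x)=v_h(x)-w(x+he)\quad\text{for a.e. }h .$$

Let $x\in B(0,\rho')$ be such a point with $w(x)>t'+3\gamma$, and put

$$J:=\{h\in\,]0,H[\ :\ t'<v_h(x)<w(x)-3\gamma\}.$$

As $v_H(x)\le t'$, the chain rule for the truncation of $v_h(x)$ at these two levels gives

$$\int_J-\partial_hv_h(x)\,dh=w(x)-3\gamma-t'.$$

On $J$, (3.5) shows that $-\gamma h\,\partial_hv_h(x)\le S_h(x)$. Consequently, for almost every $x\in B(0,\rho')$,

$$\gamma\,\big(w(x)-t'-3\gamma\big)_+\le\int_0^H\mathbf 1_{\{v_h(x)>t\}}\,S_h(x)\,\frac{dh}h .$$

Integrate in $x$ and use (3.6). $\square$

We now drop the normalization (3.1).

**Proposition 3.3** *Assume (1.1) and (1.4). Let $u$ be a global infimizer of $(\tilde P)$, let $B(x_0,2R)\subset\Omega$, and put $M:=(\|\nabla u\|^2)_{B(x_0,2R)}^{1/2}$. There is $C=C(n,\kappa)$ such that, for every $\tau\ge1$,*

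$$\big|\{x\in B(x_0,R):\|\nabla u(x)\|>C(M+\Phi(\tau))\}\big|\le|B(x_0,R)|\exp(-e^\tau), \tag{3.7}$$

*and, for all distinct $x,y\in B(x_0,R)$,*

$$|u(x)-u(y)|\le C\|x-y\|\Big(M+\Phi\Big(\log\log\frac{32R}{\|x-y\|}\Big)\Big). \tag{3.8}$$

*Proof* The integral of $b^T\nabla u$ is constant on $D$, so we may take $b=0$. Put $K:=M+\omega(0)$ and replace $\omega(t)$ by $\max\{\omega(t),K-t\}$. This preserves (1.4). It replaces $\Phi$ by a function not exceeding $K+\Phi$, and $\omega(0)\le2\Phi(1)$. After passing to $u(x_0+Rx)/(KR)$ and $\tilde f(K\xi)/(\lambda_{\min}K^2)$, we may thus assume (3.1). It remains to prove the two estimates with $M$ omitted. Note that now $\Phi(1)\ge1/2$.

Let $\lambda:=1+\frac1{2(n+1)}$. For constants $N$ and $t_0$, define

$$\rho_j:=1+2^{-j-1},\qquad H_j:=\exp(-N\lambda^j),\qquad t_{j+1}:=t_j+(C_1+4)\gamma(t_j),$$

$$m_j:=\int_{B(0,\rho_j)}(w-t_j)_+dx .$$

We choose $N$, $t_0$ and $\varepsilon$ in this order.

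First, take $N$ so large that, for all $j$,

$$H_j\le2^{-j-3},\qquad C_2H_j+C_1H_j^\alpha\le2^{-j},\qquad C_28^jH_j^{1/2}\le1,$$

where $C_2$ is a sufficiently large constant depending on $n$ and $\kappa$. Second, since $m_0\le C/t_0$, take $t_0$ so large that $m_0\le H_0^{n+1}$. Third, fix $\varepsilon\le\varepsilon_0$ with $\varepsilon t_0\le1/2$ and $(C_1+4)(\kappa+5)\varepsilon\le1/2$.

Then $\gamma(t_0)\ge1$ and $\gamma(t_{j+1})\ge\gamma(t_j)/2$. Hence $\gamma(t_j)\ge2^{-j}$ and $\int_0^{t_j}dt/\gamma(t)\le t_0+2(C_1+4)j$. By (1.5) and the concavity of $\Phi$,

$$t_j\le C\,\Phi(j+1). \tag{3.9}$$

We claim that $m_j\le H_j^{n+1}$ for all $j$. Suppose this holds for some $j$. For $x\in B(0,\rho_{j+1})$ we have $(w)_{B(x,H_j)}\le t_j+C_2H_j$. Proposition 3.1 therefore gives

$$v_{H_j}(x)\le t_j+(C_1+1)\gamma(t_j)=t_{j+1}-3\gamma(t_j).$$

Proposition 3.2 now yields

$$m_{j+1}\le C_28^jH_jm_j\le H_j^{n+3/2}=H_{j+1}^{n+1},$$

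which proves the claim.

It follows that $|\{x\in B(0,1):w>t_j+1\}|\le\exp(-\lambda^j)$. Apply this to the $2n$ signed coordinate directions, with $j$ a suitable constant multiple of $\tau$, rounded up. Together with (3.9), this gives (3.7).

Finally, let $x,y\in B(0,1)$ with $y=x+he$. If $h\ge H_0$, then (3.8) follows from the bound on the oscillation of $u$. Otherwise choose $j\ge1$ with $H_j\le h<H_{j-1}$. Then $B(x,h)\subset B(0,\rho_j)$, so $(w)_{B(x,h)}\le t_j+C$. By Proposition 3.1, $v_h(x)\le t_j+C$. Since $j\le C\log\log(32/h)$, inequality (3.9) gives the required upper bound for $u(y)-u(x)$. Interchanging $x$ and $y$ completes the proof. $\square$

Under (1.2), estimate (3.7) implies that $\exp\exp(c\|\nabla u\|/\gamma^*)$ is locally integrable for some $c=c(n,\kappa)>0$.

## 4 Sharpness

In this section $n\ge4$. Until Proposition 4.3, the unperturbed function is $\frac12\|\xi\|^2$ and $\Omega=B(0,1)$.

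The example is built in infinitely many steps, and depends only on $x':=(x_1,x_2,x_3)$. At each step it is, near $x'=0$, a piecewise affine saddle in $(x_1,x_2)$ with some slope in $x_3$. We insert a much smaller saddle with a larger slope.

The insertion creates an excess flux. Spreading this flux over a fan makes it dilute enough to be carried away in the $x_4$ direction. A fan of length $r$ can serve an insertion of size about $r^2$. So each step squares the length scale and raises the slope by a multiple of $\omega$, which produces the double logarithm.

We first define the integrand. Let $\theta>0$ be a sufficiently small absolute constant. The implied constants in $O(\theta)$ are absolute. Put

$$d_0:=0,\qquad a_j:=\theta(1+2^{-j}\theta)\,\omega(d_j),\qquad d_{j+1}:=d_j+a_j .$$

Since $\omega$ is nonincreasing and 1-Lipschitz,

$$2^{-j-2}\theta a_j\le a_j-a_{j+1}\le3\theta a_j,\qquad d_j\ge\Phi(\theta j)\ge\theta\,\Phi(j). \tag{4.1}$$

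Let $i(j):=1$ for even $j$ and $i(j):=2$ for odd $j$. With $\nu_j:=2^{-j}\theta a_j/200$, define the convex functions

$$\ell_j(\xi):=a_j\big(|\xi_{i(j)}|+|\xi_4|\big)+d_j\xi_3-\tfrac12d_j^2,$$

$$\ell_j^*(\xi):=\tfrac12\big(\ell_j(\xi)+\ell_{j+1}(\xi)\big)+\nu_j\big(|\xi_{i(j+1)}|-a_j\big),$$

$$G_0:=\sup_{j\ge0}\max\{\ell_j,\ell_j^*\}.$$

One of these functions is called *active* at $\xi$ if it equals $G_0(\xi)$. Put

$$c_j:=\frac{d_j+d_{j+2}}2+\frac54a_j\,\frac{a_j-a_{j+2}}{a_j+a_{j+1}},\qquad\alpha_j:=a_{j+1}+c_j-d_j-\frac{a_j}2 .$$

Then $c_j=d_j+(1+O(\theta))a_j$ and $\alpha_j=(\frac32+O(\theta))a_j$. Whenever $\xi_4=0$,

$$\ell_j(\xi)-\ell_{j+2}(\xi)=(a_j-a_{j+2})\big(|\xi_{i(j)}|-\tfrac54a_j\big)-(a_j+a_{j+1})(\xi_3-c_j). \tag{4.2}$$

For a given $k$, let $[m_1,m_2,m_3]_k$ denote any vector $\xi$ with

$$|\xi_{i(k)}|=m_1,\quad|\xi_{i(k+1)}|=m_2,\quad\xi_3=m_3,\quad\xi_4=\dots=\xi_n=0 .$$

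We also use the following numbers, which depend on $k$:

$$q:=c_{k+1}-c_k,\quad\beta:=\alpha_{k+1}-q,\quad\eta:=\alpha_k-a_{k+1},\quad\eta':=a_k-\beta,\quad\delta:=2^{-k}\theta a_k/64 .$$

Thus $q=(1+O(\theta))a_k$, and each of $\beta,\eta,\eta'$ is $(\frac12+O(\theta))a_k$.

**Proposition 4.1** *Let $k\ge0$ and $g\in\{q,-\delta\}$.*

(a) *At $[\alpha_k,a_k,c_k]_k$, the functions $\ell_k,\ell_{k+1},\ell_k^*$ are active.*

(b) *At $[a_{k+1},\beta+g,c_k+g]_k$, the functions $\ell_{k+1},\ell_{k+2},\ell_{k+1}^*$ are active.*

(c) *At $[a_{k+1},\beta+g+2\eta',c_k+g]_k$, the function $\ell_{k+1}$ is active.*

(d) *There holds $G_0(\xi)\le\frac12\|\xi\|^2+\frac14\omega(\|\xi\|)^2$ everywhere, and $G_0(\xi)\ge\frac12\|\xi\|^2-\frac14\omega(\|\xi\|)^2$ at the points in* (a)–(c).

*Proof* Let $\xi$ be one of the points in (a)–(c). Put $l:=k+1$ in (b) and (c) when $g=q$, and $l:=k$ otherwise. Then $|\xi_1|,|\xi_2|\le3a_l$ and $|\xi_3-c_l|\le\theta a_l$.

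For $j\ne l$, the last term of (4.2) dominates. Hence $\ell_j-\ell_{j+2}$ has the sign of $j-l$ and has modulus at least $a_j\max\{a_j,a_l\}$. It follows that $L:=\sup_j\ell_j(\xi)$ is attained among $j=l,l+1,l+2$, and that

$$\ell_j\le L-a_j^2\quad(j<l),\qquad\ell_j\le L-\tfrac12a_l^2\quad(j\ge l+3). \tag{4.3}$$

We compare the three remaining functions. Put $\mu_l:=2^{-l}\theta a_l^2/32$.

In case (a), the definition of $\alpha_k$ gives $\ell_k=\ell_{k+1}$. By (4.1) and (4.2),

$$\ell_k-\ell_{k+2}=(a_k-a_{k+2})(\alpha_k-\tfrac54a_k)\ge\mu_k .$$

Case (b) with $g=q$ is case (a) with $k+1$ in place of $k$.

In case (b), the difference $\ell_{k+1}-\ell_{k+2}$ does not depend on $g$, because $d_{k+2}-d_{k+1}=a_{k+1}$. So it also vanishes for $g=-\delta$. There (4.2) gives

$$\ell_k-\ell_{k+2}\le-2^{-k}\theta a_k^2/16+2a_k\delta=-\mu_k .$$

Passing from (b) to (c) increases $\ell_{k+1}$ by $2\eta'a_{k+1}$, increases $\ell_{k+3}$ by less, and leaves $\ell_k$ and $\ell_{k+2}$ unchanged.

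In all cases, then, the unstarred functions named in the statement equal $L$, and every other $\ell_j$ is at most $L-\mu_l$.

The starred function named in (a) or (b) equals $L$, since its last term vanishes. For any other $\ell_j^*$, the last term is at most $3\nu_ja_l$. If $j<l$, this is at most $a_j^2/2$, and (4.3) gives $\ell_j^*\le L$. If $j\ge l$, it is at most $\mu_l/2$, while one of $\ell_j,\ell_{j+1}$ is at most $L-\mu_l$. Again $\ell_j^*\le L$. This proves (a)–(c).

For (d), let $\xi$ be arbitrary, let $e_1,\dots,e_n$ be the coordinate vectors, and put $\Delta_j:=\|\xi-d_je_3\|$. Each function defining $G_0$ is at most $\frac12\|\xi\|^2-\frac12\Delta_j^2+4a_j\Delta_j$ for some $j$. Moreover,

$$a_j\le2\theta\big(\omega(\|\xi\|)+\Delta_j\big). \tag{4.4}$$

This gives $G_0(\xi)\le\frac12\|\xi\|^2+64\theta^2\omega(\|\xi\|)^2$.

At the points in (a)–(c) we have $\Delta_k\le4a_k$, so (4.4) gives $a_k\le4\theta\,\omega(\|\xi\|)$. The lower bound follows from $G_0(\xi)\ge\ell_k(\xi)\ge\frac12\|\xi\|^2-\frac12\Delta_k^2$. $\square$

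We next construct the function, together with two vector fields that certify its minimality against upward and downward variations separately. Put

$$N_j(x):=d_je_3+(-1)^ja_j\operatorname{sgn}(x_{i(j)})\,e_{i(j)} .$$

**Proposition 4.2** *There are an absolute constant $c_*\in\,]0,1/2[$, radii $R_0=1$ and $R_{k+1}=c_*8^{-k}R_k^2$, Lipschitz functions $u_k$ of $x'$, and measurable vector fields $X_k^\pm$ on $\Omega$ with the following properties.*

(i) *Almost everywhere, $\nabla u_k$ is one of the points of Proposition* 4.1, *$X_k^\pm\in\partial G_0(\nabla u_k)$, and $\|\nabla u_k\|+\|X_k^\pm\|\le C(k+1)\omega(0)$.*

(ii) *$\operatorname{div}X_k^+\ge0\ge\operatorname{div}X_k^-$ in the sense of distributions.*

(iii) *In $Q_k:=\{x\in\Omega:\|x'\|<R_k\}$,*

$$u_k=\mathrm{const}+(-1)^k\big(\alpha_k|x_{i(k)}|-a_k|x_{i(k+1)}|\big)+c_kx_3 .$$

*In $Q_k$, also $X_k^-=N_{k+1}$ if $k$ is even and $X_k^+=N_{k+1}$ if $k$ is odd.*

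(iv) *$u_{k+1}=u_k$ and $X_{k+1}^\pm=X_k^\pm$ where $\|x'\|\ge R_k/2$.*

*Proof* Start with $u_0=\alpha_0|x_1|-a_0|x_2|+c_0x_3$, $X_0^+=N_0$ and $X_0^-=N_1$. These satisfy (i)–(iii) by Proposition 4.1(a).

Suppose stage $k$ has been reached. If $k$ is odd, replace $u_k(x)$ by $-u_k(-x)$ and $X_k^\pm(x)$ by $X_k^\mp(-x)$, and undo this at the end of the step. The replacement preserves (i) and (ii). Write $y:=x_{i(k)}$, $t:=x_{i(k+1)}$, $z:=x_3$, and list vector components in the order $(y,t,z,x_4)$. Further components are zero. Up to an additive constant, we then have in $Q_k$

$$u_k=U:=\alpha_k|y|-a_k|t|+c_kz,\qquad X_k^-=(0,-a_{k+1}\operatorname{sgn}t,\,d_{k+1},\,0).$$

*Step 1: the new function.* For a small absolute constant $c'>0$, put

$$r:=c'2^{-k}R_k,\qquad\varsigma:=\frac{2\nu_{k+1}}{a_{k+1}}=\frac{2^{-k}\theta}{200},\qquad\rho:=\frac{\varsigma r^2}{32},\qquad R_{k+1}:=\frac\rho{100}.$$

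Define

$$\psi(\zeta):=\min\{\tfrac12\eta\rho+q\zeta,\ \eta\rho-\delta\zeta\}\le\eta\rho-\delta|\zeta|,$$

$$\phi:=a_{k+1}|y|-\beta|t|-2\eta'(|t|-r)_++c_kz+\psi(z-|t|).$$

Then

$$\phi-U=\eta'\big(r-\big||t|-r\big|\big)-\eta|y|+\psi(z-|t|).$$

On the open set $W:=\{x\in\Omega:\phi>U\}$ we therefore have

$$\eta|y|+\eta'\big||t|-r\big|+\delta\big|z-|t|\big|<\eta'r+\eta\rho\le a_kr .$$

For small $c'$, this places $W$ inside $\{\|x'\|<R_k/4\}$. Moreover,

$$|y|<\rho\quad\text{on }W\cap\{t=0\}. \tag{4.5}$$

Put $u_{k+1}:=\phi$ in $W$ and $u_{k+1}:=u_k$ elsewhere. This function is Lipschitz. On $Q_{k+1}$, the first entry in $\psi$ is the smaller one and $\phi>U$. Hence

$$u_{k+1}=\tfrac12\eta\rho+a_{k+1}|y|-\alpha_{k+1}|t|+c_{k+1}z\quad\text{on }Q_{k+1},$$

which is the form required in (iii).

Almost everywhere, $\nabla\phi$ is a point of Proposition 4.1(b) if $|t|<r$, and of Proposition 4.1(c) if $|t|>r$. Its $y$-component has the sign of $y$, and its $t$-component has the sign of $-t$. In particular $\ell_{k+1}$ is always active, so $X_k^-\in\partial G_0(\nabla\phi)$ in $W$. We may thus keep $X_{k+1}^-:=X_k^-$.

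*Step 2: admissible fields.* Put $a:=a_{k+1}$ and $\vartheta:=a_{k+2}/a\in[1/2,1]$. Consider vectors of the form

$$Y=\big(a(\vartheta\lambda+\varsigma\mu)\operatorname{sgn}y,\ \ -a(1-\lambda)\operatorname{sgn}t,\ \ d_{k+1}+a\lambda,\ \ Y_4\big),\qquad|Y_4|\le a/2. \tag{4.6}$$

For $(\mu,\lambda)=(0,0)$, $(0,1)$ and $(\frac12,\frac12)$, these are subgradients at $\nabla\phi$ of $\ell_{k+1}$, $\ell_{k+2}$ and $\ell_{k+1}^*$, respectively. By Proposition 4.1 and convexity, $Y\in\partial G_0(\nabla\phi)$ provided that

$$0\le\mu\le\min\{\lambda,1-\lambda\}\ \text{ for }|t|<r,\qquad\lambda=\mu=0\ \text{ for }|t|>r. \tag{4.7}$$

*Step 3: the fan.* For $S\in\mathbb R$ and $T\ge0$, define the Lipschitz function

$$\Psi(S,T):=\max\big\{-\rho,\ \min\{\rho,\ S,\ \Psi_1(S,T)\}\big\},\qquad\Psi_1(S,T):=4\rho\,\frac{S+8\rho}{T+8\rho}-3\rho .$$

It has the following properties.

1. Almost everywhere, $(-\Psi_T,\Psi_S)$ is $(0,0)$, or $(0,1)$, or a pair with $0\le-\Psi_T\le\Psi_S=4\rho/(T+8\rho)\le\frac12$. Indeed, $|\Psi_1|<\rho$ means that the quotient in $\Psi_1$ lies between $\frac12$ and $1$.
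2. We have $\Psi=S$ near every point $(S,0)$ with $|S|<\rho$, and on the set $\{|S|\le\rho/2,\ T\le\rho/2\}$.
3. For $T\ge10\rho$, we have $\Psi_S\le4\rho/T$ almost everywhere. Indeed, $\Psi_1>-\rho$ then forces $S>T/2-4\rho\ge\rho$, so the entry $S$ plays no role.

Put $\chi(t):=\min\{1,(2-2|t|/r)_+\}$. Define $Y$ by (4.6), with

$$(\mu,\lambda):=\chi(t)\,(-\Psi_T,\Psi_S)\big(|y|-\vartheta|t|,\ \varsigma|t|\big),\qquad Y_4:=\tfrac a2\,x_4\,\mathbf 1_{\{|t|>r/2\}} .$$

Property 1 gives (4.7). We claim that $\operatorname{div}Y\ge0$ in $W$.

In the quadrant $y,t>0$, the mixed derivatives of $\Psi$ cancel in the sense of distributions, and the $z$-component of $Y$ does not depend on $z$. Hence

$$\operatorname{div}Y=a\chi'(t)\Psi_S+\tfrac a2\mathbf 1_{\{t>r/2\}} .$$

Where $\chi'\ne0$, we have $T=\varsigma t\ge\varsigma r/2\ge10\rho$. By property 3,

$$|\chi'\Psi_S|\le\frac{16\rho}{\varsigma r^2}=\frac12 .$$

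So $\operatorname{div}Y\ge0$ in this quadrant, and by symmetry in the other three.

By (4.5) and property 2, the $t$-component of $Y$ vanishes near $W\cap\{t=0\}$. The $y$-component has the sign of $y$, so its jump across $\{y=0\}$ contributes a nonnegative measure. This proves the claim.

Property 2 also gives $Y=(a_{k+2}\operatorname{sgn}y,0,d_{k+2},0)$ on $Q_{k+1}$, as required in (iii).

*Step 4: gluing.* Put $X_{k+1}^+:=Y$ in $W$ and $X_{k+1}^+:=X_k^+$ elsewhere. It only remains to check (ii). For $\epsilon>0$, let $\chi_\epsilon:=\min\{1,(\phi-U-\epsilon)_+/\epsilon\}$. For a nonnegative test function $\varphi$,

$$\begin{aligned}\int\big(\chi_\epsilon Y+(1-\chi_\epsilon)X_k^+\big)^T\nabla\varphi={}&\int Y^T\nabla(\chi_\epsilon\varphi)+\int(X_k^+)^T\nabla\big((1-\chi_\epsilon)\varphi\big)\\&-\int\varphi\,(Y-X_k^+)^T\nabla\chi_\epsilon .\end{aligned}$$

The first two integrals on the right are nonpositive by the divergence inequalities. The third is nonnegative, because $\nabla\chi_\epsilon$ is a nonnegative multiple of $\nabla\phi-\nabla u_k$ and $\partial G_0$ is monotone. Letting $\epsilon\to0$ gives $\operatorname{div}X_{k+1}^+\ge0$. $\square$

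We can now show that Proposition 3.3 cannot be improved.

**Proposition 4.3** *Let $n\ge4$, let $f$ be as in (1.1), and let $\omega$ be positive, nonincreasing and 1-Lipschitz. There is a perturbation $p$ satisfying (1.4), with $f+p$ convex, such that $(\tilde P)$ on $\Omega=B(0,1)$ has, for suitable boundary values, a continuous global minimizer $u$ with the following properties. For some $c=c(\kappa)>0$ and all sufficiently large $\tau$,*

$$\big|\{x\in B(0,1/2):\|\nabla u(x)\|>c\,\Phi(\tau)\}\big|\ge\exp(-e^\tau). \tag{4.15}$$

*Moreover, there are distinct points $x_k,y_k\to0$ with*

$$|u(x_k)-u(y_k)|\ge c\,\|x_k-y_k\|\,\Phi\Big(\log\log\frac1{\|x_k-y_k\|}\Big). \tag{4.16}$$

*Proof* First let $f(\xi)=\frac12\|\xi\|^2$. The function

$$G_1(\xi):=\tfrac12\|\xi\|^2-\tfrac12\inf_\sigma\big(\|\xi-\sigma\|^2+\omega(\|\sigma\|)^2\big)$$

is a supremum of affine functions, hence convex. Since $\omega$ is 1-Lipschitz,

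$$-\tfrac12\omega(\|\xi\|)^2\le G_1(\xi)-\tfrac12\|\xi\|^2\le-\tfrac14\omega(\|\xi\|)^2 .$$

Put $\tilde f:=\max\{G_0,G_1\}$. By Proposition 4.1(d), $p:=\tilde f-f$ satisfies (1.4), and $\tilde f=G_0$ at all the points of that proposition.

By (i) and (iv) of Proposition 4.2 and the decay of $R_k$, the functions $u_k$ converge uniformly and in $W^{1,2}(\Omega)$ to some $u$. The fields $X_k^\pm$ converge in $L^2$ to fields $X^\pm$. All three sequences are eventually constant at each point with $x'\ne0$. Thus, almost everywhere, $X^\pm\in\partial G_0(\nabla u)$ and $\tilde f(\nabla u)=G_0(\nabla u)$. Also $\operatorname{div}X^+\ge0\ge\operatorname{div}X^-$.

Let $\varphi\in W_0^{1,2}(\Omega)$ have positive and negative parts $\varphi_\pm\ge0$. Since $\tilde f\ge G_0$,

$$\tilde I(u+\varphi)-\tilde I(u)\ge\int(X^-)^T\nabla\varphi_+\,dx-\int(X^+)^T\nabla\varphi_-\,dx\ge0 .$$

So $u$ is a global minimizer for its own boundary values.

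On $\{R_k/2<\|x'\|<R_k\}$ we have $u=u_k$. By (4.1),

$$\partial_3u=c_k\ge\theta\,\Phi(k)$$

there. The recursion for $R_k$ gives $\log(1/R_k)\le C2^k$. For large $k$, the part of this set inside any fixed ball about the origin has measure at least a constant times $R_k^3$. This exceeds $\exp(-e^{k-1})$ for large $k$, because $2<e$. Taking $k=\lceil\tau\rceil$ proves (4.15). The points $x_k=\frac35R_ke_3$ and $y_k=\frac45R_ke_3$ give (4.16) for large $k$.

For general $f$, let $\hat p,\hat u$ be the example just built, and put $\Sigma:=(A/\lambda_{\min})^{1/2}$. Take

$$p(\xi):=2\lambda_{\min}\,\hat p(\Sigma\xi),\qquad u(x):=\hat u(\Sigma^{-1}x),$$

and restrict $u$ to $B(0,1)$. Since $\|\xi\|\le\|\Sigma\xi\|\le\sqrt\kappa\,\|\xi\|$, condition (1.4) and both lower bounds persist. The term $b^T\nabla u$ does not affect minimality. $\square$

The singularity is not due to a poor choice among minimizers. By Proposition 2.2, every global infimizer with the same boundary values has an unbounded gradient near the origin.

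**Proposition 4.4** *Let $n\ge4$, let $f$ be as in (1.1), and let $\varrho$ be any positive continuous function on $[0,\infty[$. There are $p$ with $|p(\xi)|\le\varrho(\|\xi\|)$ and $f+p$ convex, and boundary values on $B(0,1)$, for which no global infimizer of $(\tilde P)$ is locally Lipschitz.*

*Proof* Put $\omega_1(t):=\min_{[0,t]}\sqrt{\varrho/\lambda_{\min}}$ and $\omega(t):=\inf_{t'\ge0}\big(\omega_1(t')+|t-t'|\big)$. Then $\omega$ is positive, nonincreasing and 1-Lipschitz, and $\lambda_{\min}\omega^2\le\varrho$. Apply Propositions 4.3 and 2.2, recalling that $\Phi$ is unbounded. $\square$

## 5 Concluding remarks

The number $\gamma^*$, which bounds the effect of the perturbation in finite dimension, keeps a precise meaning for $(\tilde P)$. Up to a constant factor, it is the largest amount by which the slope of an infimizer can grow, on average, each time the length scale is squared. For $n\ge4$ this growth can continue indefinitely.

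The gain from one logarithm to two depends on $p$ being independent of $x$. To see this, let

$$u(x)=x_1\log\|x\|,\qquad\sigma=\nabla u-\frac n{n-1}\,\frac{x_1x}{\|x\|^2}.$$

Then $\operatorname{div}\sigma=0$ and $\|\sigma-\nabla u\|\le2$. Hence $u$ minimizes the integral of

$$\max\big\{\tfrac12\|\xi\|^2-2,\ \sigma(x)^T\xi-\tfrac12\|\sigma(x)\|^2\big\},$$

which is a bounded, $x$-dependent perturbation of $\frac12\|\xi\|^2$. Its modulus of continuity is of order $r\log(1/r)$.

Proposition 3.3 holds in all dimensions, but the example uses four variables, and its integrand is neither smooth nor strictly convex. We make no claim about optimality for $n=2,3$ or within smoother classes of integrands.

## References

Chipot M, Evans LC (1986) Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations. Proc Roy Soc Edinburgh Sect A 102: 291–303

Dacorogna B (2008) Direct methods in the calculus of variations, 2nd edn. Springer, New York

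De Filippis C (2026) Necessity of Ladyzhenskaya & Ural'tseva's sufficient conditions in nonuniform ellipticity. arXiv:2608.30898

De Giorgi E (1957) Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. Mem Accad Sci Torino Cl Sci Fis Mat Nat (3) 3: 25–43

Dolzmann G, Kristensen J (2005) Higher integrability of minimizing Young measures. Calc Var Partial Differ Equ 22: 283–301

Dolzmann G, Kristensen J, Zhang K (2013) BMO and uniform estimates for multi-well problems. Manuscripta Math 140: 83–114

Ekeland I, Temam R (1976) Convex analysis and variational problems. North-Holland, Amsterdam

Fonseca I, Fusco N, Marcellini P (2002) An existence result for a nonconvex variational problem via regularity. ESAIM Control Optim Calc Var 7: 69–95

Giaquinta M (1987) Growth conditions and regularity, a counterexample. Manuscripta Math 59: 245–248

Giaquinta M, Martinazzi L (2012) An introduction to the regularity theory for elliptic systems, harmonic maps and minimal graphs, 2nd edn. Edizioni della Normale, Pisa

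Marino G, Mosconi S (2023) Lipschitz regularity for solutions of a general class of elliptic equations. arXiv:2304.00657

Mooney C (2020) Minimizers of convex functionals with small degeneracy set. Calc Var Partial Differ Equ 59: 74

Phu HX, Pho VM (2010) Global infimum of strictly convex quadratic functions with bounded perturbations. Math Methods Oper Res 72: 327–345

Scheven C, Schmidt T (2010) Asymptotically regular problems I: Higher integrability. J Differential Equations 248: 745–791

Strong A (2026) Sharp regularity results for variational integrals asymptotic to the $p$-Dirichlet integral. arXiv:2611.14442
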